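\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\Lb}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Vector maximal principles without sub-additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlinear vector maximal principle of Turinici [arXiv:1005.2040] needs a
sub-additive perturbation $\Lb$. We delete this hypothesis and add no other.
Maximality is then expressed through the increments $\Lb(t+\cdot)-\Lb(t)$, and it
gives back the original statement when $\Lb$ is sub-additive. Under stronger
closedness conditions, and if the section of the starting point is metrically
bounded, one increment suffices, with $t$ arbitrarily close to the distance $\rho$
from that point. This sharpens the original conclusion. For continuous increasing
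$\Lb$ with values in a closed cone of a Banach space, we determine exactly when
$t=\rho$ can always be taken. If the cone is also normal, we determine exactly when
a local principle holds with no lower bound at all.
\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a convex cone in a real vector space $Y$, and write $y\le y'$ for
$y'-y\in K$. Fix a metric space $(X,d)$, a nonempty set $A\subseteq X\times Y$ and
a map $\Lb:\R_+\to K$. We assume throughout that
\begin{itemize}
\item[(a01)] $\Lb(0)=0$, and $\Lb(s)\le\Lb(t)$ whenever $s\le t$.
\end{itemize}
Points of $A$ are written $a=(x,y)$, $a_n=(x_n,y_n)$, and so on. Define
\begin{itemize}
\item[(a02)] $a\succeq a'$ iff $\Lb(d(x,x'))\le y-y'$;\qquad
$S(a)=\{a'\in A;\ a\succeq a'\}$.
\end{itemize}
This relation is reflexive but need not be transitive. A sequence $(a_n)$ is
\emph{ascending} if $a_n\succeq a_m$ for all $n\le m$, and $a$ is a \emph{bound}
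of it if $a_n\succeq a$ for all $n$. With $P_Y$ the projection onto $Y$, consider
the conditions
\begin{itemize}
\item[(a03)] $\Lb$ is sub-additive: $\Lb(t+s)\le\Lb(t)+\Lb(s)$ for all $t,s\ge0$;
\item[(a04)] there are $\tilde y\in Y$ and an Archimedean convex cone
$H\supseteq K$ such that $P_Y(A)\subseteq\tilde y+H$, and $\Lb(t)-\Lb(s)\notin-H$
for $s<t$;
\item[(a05)] every ascending sequence in $A$ with $(x_n)$ Cauchy has a bound in $A$.
\end{itemize}
Here \emph{Archimedean} means: if $h,v\in H$ and $v-\tau h\in H$ for all $\tau>0$,
then $h\in-H$. Our point of departure is Turinici's result \cite[Theorem 2]{T}.

\begin{theorem}\label{t1}
Under (a03)--(a05), for every $a_0\in A$ there is $\bar a\in A$ such that
\begin{gather}
a_0\succeq\bar a,\label{101}\\
\bar a\succeq a'\in A\ \text{ implies }\ x'=\bar x.\label{102}
\end{gather}
\end{theorem}

For linear $\Lb$ this contains the principles of Ekeland \cite{E} and of G\"opfert,
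Tammer and Z\u alinescu \cite{GTZ}. Later work by Tammer and Z\u alinescu \cite{TZ},
Qiu \cite{Q}, and Hamel and Z\u alinescu \cite{HZ} admits set-valued perturbations
and weaker lower bounds. Their perturbations still obey a triangle inequality,
which plays the role of (a03). For scalar functions, Ivanov, Kamburova and Zlateva
\cite{IKZ} dispense with that inequality, but every sequence of finite total cost
must have a convergent subsequence. This fails on the real line for $\Lb(t)=t^2$.
Indeed, for $\Lb(t)=t^p$ with $p>1$, no point need satisfy \eqref{102}; see Bae and
Park \cite{BaP}. The principles of Borwein and Preiss \cite{BP} and of Li and Shi
\cite{LS} do cover such powers, at the price of perturbing by an infinite series.

We remove (a03) in another way, which leaves \eqref{101} untouched and admits every
point of $A$ as a competitor. Introduce the \emph{increments}
\[
\Lb_t(s)=\Lb(t+s)-\Lb(t),\qquad t,s\ge0 .
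\]
For a nonempty $T\subseteq\R_+$, call $\bar a\in A$ \emph{$T$-maximal} when
\begin{equation}\label{103}
a'\in A\ \text{ and }\ \Lb_t(d(\bar x,x'))\le\bar y-y'\ \text{ for all }t\in T
\quad\text{imply}\quad x'=\bar x .
\end{equation}
For $T=\{t\}$ we say \emph{$t$-maximal}; so \eqref{102} is $0$-maximality. Under
(a03) we have $\Lb_t\le\Lb$, and then \eqref{103} implies \eqref{102}, whatever $T$
is. Put $\rho=d(x_0,\bar x)$ and fix $\eps>0$. We obtain points $\bar a$ that
satisfy \eqref{101} and have the following properties.
\begin{itemize}
\item Under (a04) and (a05) alone, $\bar a$ is $(\{\rho\}\cup[0,\eps])$-maximal
(Theorem \ref{t2}). This contains Theorem \ref{t1}.
\item If (a05) is strengthened to the closedness conditions of Section 2, and
$S(a_0)$ has a bounded projection on $X$, then $\bar a$ is $t$-maximal for a single
$t\in[\rho,\rho+\eps]$. A further gauge condition gives $t=\rho$
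(Theorem \ref{t3}), and the perturbation $\Lb_\rho$ cannot be lowered.
\item Under the same closedness conditions, but with no lower bound on $A$,
\eqref{102} holds for $x'$ near $\bar x$, provided $\Lb$ has infinite slope at $0$
and satisfies a weak local form of (a03) (Theorem \ref{t5}).
\end{itemize}
For continuous $\Lb$ and a closed cone in a Banach space, Theorem \ref{t4}
characterizes the maps $\Lb$ for which $t=\rho$ is always possible. When the cone
is also normal, the conditions on $\Lb$ in Theorem \ref{t5} are shown to be
necessary.

The nearest scalar relative of the case $t=\rho$ is Zhong's principle \cite{Z} (see
also \cite{T2}). It corresponds to a concave $\Lb$, with the perturbation
$\Lb'(\rho)s\ge\Lb_\rho(s)$. Here $\Lb$ is vector-valued and may be neither concave
nor convex.

Sections 2 and 3 collect the tools. The global statements are proved in Section 4
and the local one in Section 5. Section 6 deals with the common extension
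conjectured in \cite[Section 6]{T}, and with sets that are unbounded below.

\section{Ordering and closedness conditions}

{\bf (A)} Let $\sqsupseteq$ be a quasi-order on a set $Z$. When $u\sqsupseteq v$,
we call $v$ a \emph{successor} of $u$. We say that $Z$ is \emph{inductive} if the
terms of each sequence $u_0\sqsupseteq u_1\sqsupseteq\cdots$ have a common successor.
The Brezis--Browder principle \cite{BB} will be used in this form.

\begin{proposition}\label{p1}
Let $Z$ be inductive, and let $\psi:Z\to\R$ be bounded and monotone (in either
direction). Then every $u\in Z$ has a successor $v$ such that $\psi(w)=\psi(v)$ for
all successors $w$ of $v$.
\end{proposition}

{\bf (B)} The closedness conditions announced above are
\begin{itemize}
\item[(b01)] if $(a_n)\subseteq A$, $(x_n)$ is Cauchy and $(y_n)$ is decreasing,
then there is $(x,y)\in A$ with $x_n\to x$ and $y\le y_n$ for all $n$;
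\item[(b02)] the set $\{t\ge0;\ \Lb(t)\le v\}$ is closed, for each $v\in Y$.
\end{itemize}
The first combines completeness with the usual monotone semicontinuity (cf.\
\cite{GTZ,BM}). For complete $X$, it holds for the graph of a lower semicontinuous
real function. Now let $K$ be closed in a topological vector space. Then (b01) holds
for compact $A$, and for the graph of a continuous map on a complete space; and
(b02) holds for continuous $\Lb$.

\begin{lemma}\label{l1}
Assume (b02), and let $(a_n)$ and $(x,y)$ be as in (b01). If $t_n\to t$ and
$y_n+\Lb(t_n)\le v$ for all large $n$, then $y+\Lb(t)\le v$. In particular, (b01)
and (b02) imply (a05).
\end{lemma}

\begin{proof}
For large $n$ we have $\Lb(t_n)\le v-y$, so (b02) applies. For an ascending sequence
and a fixed $k$, take $v=y_k$ and $t_n=d(x_k,x_n)$ to get $a_k\succeq(x,y)$.
\end{proof}

\section{Increments and their gauge functions}

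{\bf (A)} Given the starting point $a_0\in A$, we use the notation
\[
\rho(x)=d(x_0,x),\qquad g(a)=y+\Lb(\rho(x)),\qquad
S_0=S(a_0)=\{a\in A;\ g(a)\le y_0\}.
\]
Let $D=\{y_0-y;\ (x,y)\in S_0\}$; this is a subset of $K$. Call $v\in K$
\emph{essential} if there is an integer $N\ge1$ such that $Nv\le u$ holds for no
$u\in D$.

\begin{lemma}\label{l2}
Under (a04), each $v\in K\setminus(-H)$ is essential. If $Y$ is a topological vector
space and $P_Y(A)\subseteq B+K$ with $B$ bounded, then each
$v\in K\setminus(-\operatorname{cl}K)$ is essential.
\end{lemma}

\begin{proof}
Let $v\in K$ be inessential. In the first case $y_0-\tilde y-Nv\in H$ for all $N$,
so $v\in-H$. In the second, there are $b_N\in B$ with $(y_0-b_N)/N-v\in K$, so
$-v\in\operatorname{cl}K$.
\end{proof}

We adapt the gauge of \cite[Section 3]{T} to increments. For a compact interval
$J\subseteq(0,\infty)$ and $v\in K$, put
\[
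\gamma_J(v)=\sup\Big\{\sum_i s_i;\ \ [t_i,t_i+s_i]\subseteq J,\ \
\sum_i\Lb_{t_i}(s_i)\le v\Big\}.
\]
The lists of intervals are finite, may be empty, and may contain repetitions. The
function $\gamma_J$ is increasing. Appending one interval to a list shows that
\begin{equation}\label{301}
[t,t+s]\subseteq J\ \text{ and }\ v+\Lb_t(s)\le v'\quad\text{imply}\quad
\gamma_J(v)+s\le\gamma_J(v').
\end{equation}
The following two conditions will replace (a04):
\begin{itemize}
\item[(c01)] $\Lb_t(s)$ is essential, for all $t\ge0$ and $s>0$;
\item[(c02)] $\gamma_J$ is bounded on $D$, for each compact interval
$J\subseteq(0,\infty)$.
\end{itemize}
By Lemma \ref{l2}, (a04) implies (c01). So does (c02): with $J=[t+s/2,t+s]$, the
inequality $N\Lb_t(s)\le u$ gives $\gamma_J(u)\ge Ns/2$.

Condition (c02) holds if each $J$ admits an essential $v$ with $sv\le\Lb_t(s)$ for
all $[t,t+s]\subseteq J$. An example is
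\begin{equation}\label{302}
\Lb(t)=t^{p_1}k^1+\dots+t^{p_m}k^m,
\end{equation}
with arbitrary exponents $p_i>0$, vectors $k^i\in K$, and $k^1$ essential. For this
$\Lb$ the function $\rho$ is also bounded on $S_0$.

\smallskip
{\bf (B)} When $Y$ is a Banach space, let $K^+$ be the cone of continuous linear
functionals that are nonnegative on $K$. The scalar counterpart of (c02) is
\begin{itemize}
\item[(c03)] there is $z\in K^+$ such that each compact interval
$J\subseteq(0,\infty)$ admits $c_J>0$ with $z(\Lb_t(s))\ge c_Js$ for all
$[t,t+s]\subseteq J$.
\end{itemize}

\begin{lemma}\label{l3}
Let $Y$ be a Banach space, $K$ closed and $\Lb$ continuous. If (c03) fails, there
are $r>0$, $v\in Y$, and numbers $\rho_n\in[3r/4,5r/4]$, $s_n\in(0,r/2]$ $(n\ge1)$
with
\[
|\rho_{n+1}-\rho_n|\le s_n\ \text{ and }\ \sum_{i\le n}\Lb_{\rho_i}(s_i)\le v
\ \text{ for all }n,\qquad \sum_n s_n=\infty .
\]
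\end{lemma}

\begin{proof}
Call a nondegenerate compact interval $W\subseteq(0,\infty)$ \emph{good} if some
$z\in K^+$ satisfies $z(\Lb_t(s))\ge s$ for all $[t,t+s]\subseteq W$. Suppose that
the interiors of good intervals cover $(0,\infty)$. Take a countable subcover, with
functionals $z_n$, and put $z=\sum2^{-n}z_n/\|z_n\|$. A compact $J$ is covered by
finitely many of these interiors, and each subinterval of $J$ splits into finitely
many pieces lying in one of them. Since increments add up, $z$ satisfies (c03), a
contradiction. Hence some $r>0$ is interior to no good interval.

Choose $r/4\ge\eta_1\ge\eta_2\ge\dots>0$ with
$\|\Lb(r+3\eta_k)-\Lb(r-\eta_k)\|\le2^{-k}$. Fix $k$, and put
\[
W=[r-\eta_k,r+\eta_k],\qquad
C=\operatorname{conv}\{\Lb_t(s)/s;\ s>0,\ [t,t+s]\subseteq W\}+K .
\]
If $0\notin\operatorname{cl}C$, separation gives a continuous linear $z$ with
$z\ge1$ on $C$. Then $z\in K^+$ and $W$ is good. So some convex combination of the
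vectors $\Lb_t(s)/s$ lies below a vector $w_k$ with $\|w_k\|\le2^{-k}$.

Let $u_0<\dots<u_m$ be a partition of $W$ containing the endpoints of all intervals
in this combination, and let $h_j=u_{j+1}-u_j$. Splitting the increments along the
partition, we find $c_j\ge0$ with
\[
\sum_{j<m}c_jh_j=1,\qquad \sum_{j<m}c_j\Lb_{u_j}(h_j)\le w_k .
\]
Form the $k$-th block of pairs as follows. For $j=0,\dots,m-1$ in turn, write down
$(u_j,h_j)$ exactly $\lfloor c_j\rfloor+1$ times; then write $(r+\eta_k,2\eta_k)$.
The second entries in this block add up to at least $1$. The corresponding
increments add up to at most
\[
v_k=w_k+\Lb(r+3\eta_k)-\Lb(r-\eta_k)\in K,\qquad \|v_k\|\le2^{1-k}.
\]
Let $((\rho_n,s_n))$ be the concatenation of the blocks. The inequality
$|\rho_{n+1}-\rho_n|\le s_n$ is clear inside a block, and between blocks it reads
$\eta_k+\eta_{k+1}\le2\eta_k$. Finally, $v=\sum v_k$ dominates its partial sums,
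because $K$ is closed.
\end{proof}

\section{Main results (global case)}

{\bf (A)} We begin with hypotheses that follow from (a04) and (a05):
\begin{itemize}
\item[(d01)] $d(x_n,x_{n+1})\to0$ for each sequence $(a_n)_{n\ge1}$ in $S_0$ with
$a_n\succeq a_{n+1}$ for all $n$;
\item[(d02)] each ascending sequence in $A$ that starts at $a_0$ and has $(x_n)$
Cauchy admits a bound in $A$.
\end{itemize}
Condition (d01) holds as soon as $\Lb(s)$ is essential for all $s>0$. Indeed, after
$N$ steps of length at least $s$ we have $N\Lb(s)\le y_0-y_n$.

\begin{theorem}\label{t2}
Assume (d01) and (d02). For each $\eps>0$ there is $\bar a\in S(a_0)$ which is
$(\{\rho(\bar x)\}\cup[0,\eps])$-maximal. If $\Lb$ is sub-additive, $\bar a$
satisfies \eqref{102}.
\end{theorem}

The proof uses nested sets, as in \cite{BP,LS} and in the second proof of
\cite[Theorem 3.7]{HZ}. All earlier sections are retained, so transitivity is not
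needed.

\begin{proof}
There is $a_1\in S_0$ such that $d(x_1,x)\le\eps/2$ for all $a\in S_0\cap S(a_1)$.
Otherwise we could make infinitely many steps longer than $\eps/2$ inside $S_0$,
against (d01). Given $a_0,\dots,a_n$ with $n\ge1$, put
\[
Q_n=S(a_0)\cap\dots\cap S(a_n),\qquad \delta_n=\sup\{d(x_n,x);\ a\in Q_n\}.
\]
Inductively $a_n\in Q_n\subseteq Q_1$, so $\delta_n\le\eps$. Choose $a_{n+1}\in Q_n$
with $d(x_n,x_{n+1})\ge\delta_n/2$.

The sequence $(a_n)$ is ascending. By (d01), $\delta_n\to0$; hence $(x_n)$ is Cauchy.
By (d02), some $\bar a$ belongs to all the $Q_n$. The numbers $t_n=d(x_n,\bar x)$,
$n\ge0$, lie in $\{\rho(\bar x)\}\cup[0,\eps]$. Let $a'\in A$ and $s=d(\bar x,x')$
satisfy $\Lb_{t_n}(s)\le\bar y-y'$ for all $n$. Then
\[
\Lb(d(x_n,x'))\le\Lb(t_n)+\Lb_{t_n}(s)\le(y_n-\bar y)+(\bar y-y')=y_n-y'.
\]
So $a'$ also belongs to all the $Q_n$, and $s\le2\delta_n\to0$. The last assertion
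follows from $\Lb_t\le\Lb$.
\end{proof}

{\bf (B)} Under the conditions of Section 2, one increment is enough.

\begin{theorem}\label{t3}
Assume (b01) and (b02), and let $\rho$ be bounded on $S(a_0)$.

{\rm i)} If (c01) holds, then for each $\eps>0$ there are $\bar a\in S(a_0)$ and
$t\in[\rho(\bar x),\rho(\bar x)+\eps]$ such that $\Lb(t)\le y_0-\bar y$ and $\bar a$
is $t$-maximal.

{\rm ii)} If (c02) holds, then some $\bar a\in S(a_0)$ is $\rho(\bar x)$-maximal.
\end{theorem}

This says more than Theorem \ref{t1} even for sub-additive $\Lb$. Take
$\Lb(t)=\sqrt t\,k^0$ with $k^0$ essential, and suppose $\bar x\ne x_0$. Then
\eqref{102} concerns the perturbation $\sqrt s\,k^0$, whereas ii) gives maximality
for $\Lb_{\rho(\bar x)}(s)$. The latter lies below both $\sqrt s\,k^0$ and the
linear perturbation $s\,k^0/(2\sqrt{\rho(\bar x)})$. Part ii) applies equally to all
the maps \eqref{302}.

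The order used for i) is modelled on the Bishop--Phelps cone order \cite{P}. In the
scalar case, and without the bound $t\le\rho(\bar x)+\eps$, the argument amounts to
applying Ekeland's principle after a change of function, a device familiar from
\cite{AC}.

\begin{proof}
Let $\rho\le R$ on $S_0$.

i) Let $Z$ be the set of triples $(x,y,t)$ with $(x,y)\in A$, $\rho(x)\le t$ and
$y+\Lb(t)\le y_0$. For such a triple, $(x,y)\in S_0$. Quasi-order $A\times\R_+$ by
\[
(x,y,t)\sqsupseteq(x',y',t')\quad\text{iff}\quad
d(x,x')\le t'-t\ \text{ and }\ y'+\Lb(t')\le y+\Lb(t).
\]
This relation implies $y'\le y$, and successors of points of $Z$ lie in $Z$.

We claim that, for some $a\in S_0$, all successors $(x',y',t')$ of $(x,y,\rho(x))$
satisfy $t'\le\rho(x')+\eps$. If not, each $a\in S_0$ admits $a'\in S_0$ with
$g(a')+\Lb_{\rho(x')}(\eps)\le g(a)$. Iterating from $a_0$, we get points
$a_n\in S_0$ with
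\[
\sum_{i=1}^n\Lb_{\rho(x_i)}(\eps)\le y_0-g(a_n)\le y_0-y_n .
\]
Let $u$ be a cluster point of the bounded sequence $(\rho(x_i))$. Infinitely many of
the intervals $[\rho(x_i),\rho(x_i)+\eps]$ contain $[u+\eps/3,u+2\eps/3]$. So
$\Lb_{u+\eps/3}(\eps/3)$ is inessential, against (c01). This proves the claim.

Let $Z'$ be the set of successors of the triple just found. On $Z'$ we have
$t\le R+\eps$. Take a sequence $(x_n,y_n,t_n)$ in $Z'$, each term a successor of the
preceding one. Then $t_n$ increases to a finite $t$, $(x_n)$ is Cauchy, and $(y_n)$
decreases. Let $(x,y)$ be given by (b01). We have $d(x_n,x)\le t-t_n$, and
Lemma \ref{l1} gives $y+\Lb(t)\le y_n+\Lb(t_n)$. Thus $Z'$ is inductive.

Apply Proposition \ref{p1} on $Z'$, with $\psi$ the third coordinate, to obtain
$(\bar x,\bar y,t)$. If $a'\in A$, $s=d(\bar x,x')$ and $\Lb_t(s)\le\bar y-y'$, then
$(x',y',t+s)$ is a successor of $(\bar x,\bar y,t)$. Hence $s=0$.

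ii) Now quasi-order $A$ by: $a\sqsupseteq a'$ iff $y'\le y$ and $g(a')\le g(a)$.
Successors of points of $S_0$ lie in $S_0$. Since $\rho(x')\le\rho(x)+d(x,x')$,
\begin{equation}\label{401}
\Lb_{\rho(x)}(d(x,x'))\le y-y'\quad\text{implies}\quad a\sqsupseteq a'.
\end{equation}
By (b01) and Lemma \ref{l1}, we also have:
\begin{itemize}
\item[($*$)] if $a_1\sqsupseteq a_2\sqsupseteq\cdots$ and $(x_n)$ is Cauchy, the
$a_n$ have a common successor $(x,y)$ with $x=\lim x_n$.
\end{itemize}
Condition (c02) says nothing about intervals touching $0$, so we distinguish two
cases.

\emph{Case 1: there are $b\in S_0$ and $r>0$ such that $\rho\ge r$ on the set $E$ of
successors of $b$.} Put $J=[r,3R]$ and $\psi(a)=\gamma_J(y_0-y)$. By (c02), $\psi$ is
bounded on $E$, and it increases along $\sqsupseteq$. On $E$ consider the finer
quasi-order
\[
a\sqsupseteq a'\quad\text{and}\quad d(x,x')\le\psi(a')-\psi(a).
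\]
A sequence that is monotone for it has $(x_n)$ Cauchy. The point $a$ from ($*$)
satisfies $d(x_n,x)=\lim_m d(x_n,x_m)\le\psi(a)-\psi(a_n)$. So $E$ is inductive for
the finer order, and Proposition \ref{p1} yields a point $\bar a\in E$.

Let $a'\in A$, $s=d(\bar x,x')$ and $\Lb_{\rho(\bar x)}(s)\le\bar y-y'$. By
\eqref{401}, $\bar a\sqsupseteq a'$, so $a'\in E$. Hence $s\le2R$ and
$[\rho(\bar x),\rho(\bar x)+s]\subseteq J$. By \eqref{301},
$s\le\psi(a')-\psi(\bar a)$. So $a'$ succeeds $\bar a$ in the finer order, which
gives $\psi(a')=\psi(\bar a)$ and $s=0$.

\emph{Case 2: every $b\in S_0$ has successors with arbitrarily small $\rho$.}
Iterating this property and using ($*$), we see that every $b\in S_0$ has a successor
in the set $F=\{a\in S_0;\ x=x_0\}$. Again by ($*$), $F$ is inductive. The function
$\sigma(a)=\sup\{\rho(x');\ a\sqsupseteq a'\}$ is bounded and monotone on $F$. By
Proposition \ref{p1}, there is $\bar a\in F$ such that $\sigma=\sigma(\bar a)$ on the
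set $F'$ of its successors in $F$.

Suppose that $\sigma(\bar a)>s>0$. Each $a\in F'$ then has a successor $a'$ with
$\rho(x')>s$, and $a'$ has a successor $a''\in F'$. For these points,
\[
y''+\Lb(s)\le g(a')\le g(a)=y .
\]
Repeating this from $\bar a$ shows that $\Lb(s)$ is inessential. This is impossible,
since (c02) implies (c01). So $\sigma(\bar a)=0$. By \eqref{401}, $\bar a$ is
$\rho(\bar x)$-maximal.
\end{proof}

{\bf (C)} We turn to sharpness. First, the perturbation in ii) is the least
possible. Let $\Gamma:\R_+^2\to K$ satisfy $\Gamma(0,\cdot)=\Lb$, and suppose that
the conclusion of ii), with $\Gamma(t,s)$ in place of $\Lb_t(s)$, holds for all
finite $A\subseteq\R\times Y$. For $t,s>0$, take
\[
a_0=(0,0),\qquad a_1=(t,-\Lb(t)),\qquad a_2=(t+s,-\Lb(t)-\Gamma(t,s)).
\]
Only $a_2$ can serve as $\bar a$, and then \eqref{101} reads
$\Lb_t(s)\le\Gamma(t,s)$. In particular, \eqref{101} and \eqref{102} cannot both be
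kept for all finite sets unless (a03) holds.

Second, (b01) cannot be weakened to (a05) in Theorem \ref{t3}. Let $\Lb(t)=\sqrt t$,
let $A$ be the graph of $x\mapsto2x$ on $X=(0,1]$, and let $x_0=1$. Every nonzero
step for $\succeq$ has length at least $1/4$, so (a05) holds. For $t\ge1/4$ we have
$\Lb_t(s)\le s$, so no point is $t$-maximal. The only point of $S_0$ with $\rho<1/4$
is $a_0$, which is $t$-maximal for no $t$, as $x'=1/2$ shows.

Third, in Banach spaces we can say exactly when $\eps=0$ is allowed.

\begin{theorem}\label{t4}
Let $Y$ be a Banach space, $K$ closed and $\Lb$ continuous. The following are
equivalent.

{\rm i)} For every metric space $X$, every $A\subseteq X\times Y$ that satisfies
(b01) and has $P_Y(A)\subseteq\tilde y+K$ for some $\tilde y$, and every $a_0\in A$,
some $\bar a\in S(a_0)$ is $\rho(\bar x)$-maximal.

{\rm ii)} $\Lb(\R_+)$ has no upper bound in $Y$, and (c03) holds.
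\end{theorem}

\begin{proof}
Assume ii). On $S_0$ we have $\Lb(\rho(x))\le y_0-\tilde y$, so $\rho$ is bounded
there. Also $\gamma_J\le z(y_0-\tilde y)/c_J$ on $D$. Thus Theorem \ref{t3} ii)
applies.

Conversely, suppose first that $\Lb$ is bounded above. The graph of $-\Lb$ on
$X=\R_+$, with $x_0=0$, then violates i): take $x'=\bar x+1$.

Suppose next that (c03) fails. We use a divergent path of finite cost, as in the
scalar example of \cite[Lemma 3.4]{IKZ}. With the data of Lemma \ref{l3}, let
$X=\{0,1,2,\dots\}$ and
\[
d(0,n)=\rho_n,\qquad d(n,m)=\min\{r,\ s_n+\dots+s_{m-1}\}\qquad(1\le n<m).
\]
This is a metric, because $|\rho_n-\rho_m|\le d(n,m)\le\rho_n+\rho_m$. Since
$\sum s_n=\infty$, every Cauchy sequence is eventually constant. Put
\[
y_0=0,\qquad y_1=-\Lb(\rho_1),\qquad y_{n+1}=y_n-\Lb_{\rho_n}(s_n)\quad(n\ge1).
\]
The set $A=\{(n,y_n);\ n\ge0\}$ satisfies (b01), and $y_n\ge-\Lb(\rho_1)-v$ for all
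$n$. With $a_0=(0,0)$, no point $(n,y_n)$ is $\rho(n)$-maximal, as the competitor
$(n+1,y_{n+1})$ shows.
\end{proof}

For example, $\Lb(t)=t+|\sin t|$ is sub-additive, strictly increasing and unbounded,
but its left derivative at $\pi$ is $0$. So $\eps$ cannot be dropped from
Theorem \ref{t3} i), even for the maps considered in \cite{T}. On the other hand,
(c03) allows $\Lb$ to be arbitrarily flat at the origin.

\section{A completion (local case)}

We now return to the relation $\succeq$ itself and give up every lower bound on $A$.
Call $\bar a$ \emph{locally maximal} if, for some $\delta>0$, the relations
$\bar a\succeq a'\in A$ and $d(\bar x,x')<\delta$ imply $x'=\bar x$. For linear
$\Lb$, the graph of $-\Lb$ has no such point. The relevant conditions are
\begin{itemize}
\item[(e01)] some linear functional $z$, nonnegative on $K$, has
$z(\Lb(s))/s\to\infty$ as $s\downarrow0$;
\item[(e02)] there is $r_0>0$ such that each $t\in[0,r_0)$ admits $\delta(t)>0$ with
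$\Lb_t(s)\le\Lb(s)$ for $0\le s<\delta(t)$.
\end{itemize}
Condition (e02) is much weaker than (a03). For scalar $\Lb$ that is locally Lipschitz
on $(0,\infty)$, it follows from (e01). Recall that a cone in a Banach space is
\emph{normal} if, for some constant $\nu$, $0\le u\le v$ implies $\|u\|\le\nu\|v\|$.

\begin{theorem}\label{t5}
{\rm i)} Assume (b01), (b02), (e01) and (e02). For each $a_0\in A$ and $\eta>0$ there
is a locally maximal $\bar a\in S(a_0)$ with $d(x_0,\bar x)<\eta$.

{\rm ii)} Let $Y$ be a Banach space, $K$ closed and normal, and $\Lb$ continuous.
Suppose that $S(a_0)$ contains a locally maximal point for all $X$, all $A$
satisfying (b01), and all $a_0\in A$. Then (e02) holds, and (e01) holds with some
$z\in K^+$.
\end{theorem}

Part i) adapts the standard argument by which a lower semicontinuous function has
finite slope on a dense subset of its domain.

\begin{proof}
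i) We may assume $\eta\le r_0$. For $b=(u,v)\in S_0$ and $r>0$, put
\[
B(b,r)=\{a\in S_0;\ y\le v,\ d(u,x)\le r\}.
\]
Let $b_0=a_0$ and $r_n=2^{-n-2}\eta$. As long as $z(y)$ is unbounded below on
$B(b_n,r_n)$, choose $b_{n+1}=(u_{n+1},v_{n+1})$ in this set with $z(v_{n+1})\le-n$.
The process must stop, for otherwise (b01) gives a vector $y$ with $z(y)\le-n$ for
all $n$. So we reach a set $B=B(b,r)$, $b=(u,v)$, on which $\rho<\eta$ and
$m=\sup_B z(v-y)$ is finite.

Let $C=(2m+1)/r$, and quasi-order $B$ by the conditions $y'\le y$ and
$Cd(x,x')\le z(y-y')$. A monotone sequence has $(x_n)$ Cauchy. The point $(x,y)$ from
(b01) lies in $B$ by Lemma \ref{l1}, and $Cd(x_n,x)\le z(y_n-y)$. So $B$ is inductive.
Proposition \ref{p1}, with $\psi=z(y)$, gives a successor $\bar a$ of $b$. Note that
$d(u,\bar x)\le m/C<r/2$.

Choose $0<\delta\le\min\{r/2,\delta(\rho(\bar x))\}$ such that $z(\Lb(s))\ge Cs$ for
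$s<\delta$. Let $\bar a\succeq a'\in A$ with $s=d(\bar x,x')<\delta$. By (e02),
\[
\Lb(\rho(x'))\le\Lb(\rho(\bar x))+\Lb(s)\le y_0-y'.
\]
So $a'\in B$. Since $Cs\le z(\bar y-y')$, the point $a'$ is a successor of $\bar a$.
Therefore $z(\bar y-y')=0$ and $s=0$.

ii) Suppose that (e02) fails. Then there are positive $t_j\to0$ and
$s_{ji}\in(0,t_j]$, with $s_{ji}\to0$ as $i\to\infty$, such that
$\Lb(t_j+s_{ji})\not\le\Lb(t_j)+\Lb(s_{ji})$. Let $A\subseteq\R\times Y$ consist of
the points
\[
a_0=(0,0),\qquad (t_j,-\Lb(t_j)),\qquad (t_j+s_{ji},-\Lb(t_j)-\Lb(s_{ji})).
\]
This set is compact, so (b01) holds. Points of the third kind are not in $S(a_0)$,
and the others are not locally maximal. This is a contradiction.

It remains to prove (e01). For $k\ge1$, let $c_k$ be the distance from $0$ to
\[
C_k=\operatorname{conv}\{2^j\Lb(2^{-j});\ j\ge k\}+K .
\]
If $(c_k)$ is unbounded, choose $k_n$ with $c_{k_n}\ge4^n$. Separation gives
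$z_n\in K^+$ of norm one with $z_n\ge4^n$ on $C_{k_n}$. Then $z=\sum2^{-n}z_n$
satisfies $2^jz(\Lb(2^{-j}))\ge2^n$ for $j\ge k_n$. As $\Lb$ is increasing, (e01)
follows.

Suppose instead that $c_k<C$ for all $k$. We construct a set with no locally maximal
point. Fix $k$. There are finitely many weights $\lambda_j>0$, indexed by some
$j\ge k$ and of sum $1$, and a vector $w$ such that
\[
\sum_j\lambda_j2^j\Lb(2^{-j})\le w,\qquad \|w\|\le C .
\]
For each of these $j$ and each $n\ge1$, give the pair $(j,n)$ the \emph{date}
$n2^{-j}/\lambda_j$, the \emph{length} $2^{-j}$ and the \emph{cost} $\Lb(2^{-j})$.
List all pairs in a sequence by nondecreasing date.

Consider an initial segment of the list, with last date $\theta$, total length $\ell$
and total cost $P$. The number of its pairs with first entry $j$ lies between
$\theta\lambda_j2^j-1$ and $\theta\lambda_j2^j$. Hence $\theta\le\ell+2^{1-k}$ and
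$0\le P\le\theta w$. Let $L_k$ be the set of lengths of initial segments, including
$0$. It is a closed discrete subset of $\R_+$. For $\ell\in L_k$, let $P_k(\ell)$ be
the cost of the segment of length $\ell$. By normality,
\begin{equation}\label{501}
\|P_k(\ell)\|\le\nu C(\ell+2^{1-k}).
\end{equation}

Now let $k$ vary, and define
\[
X=\{(\xi_k)\in\ell^1;\ \xi_k\in L_k\text{ for all }k\},\qquad
f((\xi_k))=-\sum_kP_k(\xi_k).
\]
The space $X$ is closed in $\ell^1$, and the series converges by \eqref{501}. Along a
convergent sequence in $X$, each coordinate is eventually constant, and by
\eqref{501} the tails of the series are uniformly small. So $f$ is continuous, and
its graph satisfies (b01).

Given $x\in X$ and $k$, let $x'$ be obtained by moving the $k$-th coordinate to the
next element of $L_k$. Then $0<d(x,x')\le2^{-k}$ and $f(x)-f(x')=\Lb(d(x,x'))$. So no
point of the graph is locally maximal, a contradiction.
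\end{proof}

\section{Further aspects}

{\bf (A)} In \cite[Section 6]{T} it is conjectured that Theorem \ref{t1}, its
non-Archimedean variant \cite[Theorem 3]{T}, and the principle of Bao and
Mordukhovich \cite[Theorem 3.4]{BM} have a common extension. Theorem \ref{t2} is
one. For sub-additive $\Lb$, the abstract result \cite[Theorem 3.7]{HZ} could be used
for this purpose too. We have already seen that Theorem \ref{t1} is included.

In \cite[Theorem 3]{T}, (a03) holds and $P_Y(A)\subseteq H$, where $H\supseteq K$
need not be Archimedean. The gauge $\gamma(y)=\sup\{t\ge0;\ y-\Lb(t)\in H\}$ is
finite at $y_0$, and (a05) is assumed for sequences on which $\gamma$ is finite.
Since $0\le\gamma\le\gamma(y_0)$ on $S_0$, (d02) holds. If $N\Lb(s)\le u\in D$, then
$Ns\le\gamma(y_0)$; so (d01) holds as well. Theorem \ref{t2} gives \eqref{101} and
\eqref{102}. On $S(\bar a)$ the first coordinate is constant, so this set is
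inductive. Replacing $\bar a$ by the point that Proposition \ref{p1} provides for
$\psi=\gamma(y)$ gives the additional conclusion $\gamma(y')=\gamma(\bar y)$ of that
theorem.

In \cite{BM}, $X$ and $Y$ are Banach spaces, $K$ is closed, $\Lb(t)=tk^0$ with
$k^0\in K\setminus(-K)$, and $P_Y(A)\subseteq B+K$ with $B$ bounded. Level-closedness
and limiting monotonicity give (b01), with $y$ a minimal element of the fibre
$A(x)=\{y;\ (x,y)\in A\}$. By Lemmas \ref{l1} and \ref{l2}, Theorem \ref{t2} applies.
Using (b01) for a constant sequence, replace $\bar y$ by a minimal element of
$A(\bar x)$ below it. This preserves \eqref{101} and \eqref{102}, and now
$\bar a\succeq a'\in A$ forces $a'=\bar a$, as required there. The same replacement
preserves \eqref{103}. So Theorem \ref{t3} extends that principle to all maps
\eqref{302} with $k^1\notin-K$.

\smallskip
{\bf (B)} Nonlinearity also gives (d01) for sets that decrease as fast as $-\Lb$.

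\begin{proposition}\label{p2}
Assume (a03), and let $H\supseteq K$ be an Archimedean convex cone. Suppose that
\begin{itemize}
\item[(f01)] there are $\tau>0$ and $h\in K\setminus(-H)$ with
$\Lb(t+s)+h\le\Lb(t)+\Lb(s)$ for all $t,s\ge\tau$;
\item[(f02)] there is $\tilde y$ with $y+\Lb(d(x_0,x))\in\tilde y+H$ for all
$(x,y)\in A$.
\end{itemize}
Then (d01) holds. Hence, under (d02), some $\bar a\in A$ satisfies \eqref{101} and
\eqref{102}.
\end{proposition}

\begin{proof}
Take a sequence that violates (d01), and put $a_0$ in front of it. Its step lengths
have infinite sum, so they can be grouped into consecutive finite blocks with sums
$b_1,b_2,\ldots\ge\tau$. If the $N$-th block ends at $a_n$, then (a03) and (f01) give
\[
y_0-y_n\ge\sum_{i\le N}\Lb(b_i)\ge\Lb\Big(\sum_{i\le N}b_i\Big)+(N-1)h
\ge\Lb(\rho(x_n))+(N-1)h .
\]
By (f02), $y_0-\tilde y-(N-1)h\in H$ for all $N\ge1$. So $h\in-H$, a contradiction.
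\end{proof}

In the scalar case this lower bound is exact. Let $X$ be complete, $f:X\to\R$ lower
semicontinuous, and $\Lb:\R_+\to\R_+$ concave and not linear. The defect
$\Lb(t)+\Lb(s)-\Lb(t+s)$ is nonnegative, increases in each variable, and is not
identically zero. So (a03) and (f01) hold, and Lemma \ref{l1} gives (d02) for the
graph of $f$. That graph therefore has a point satisfying \eqref{101} and
\eqref{102} \emph{if and only if} $f+\Lb(d(x_0,\cdot))$ is bounded below. For the
necessity, note that \eqref{102} and (a03) give
\[
f(x)+\Lb(d(x_0,x))\ge f(\bar x)-\Lb(d(x_0,\bar x)),\qquad x\in X .
\]
For $\Lb(t)=t$ the equivalence is false, as $f(x)=-x$ on $\R$ shows.

\begin{thebibliography}{99}

\bibitem{AC} D. Az\'e and J.-N. Corvellec,
\emph{Nonlinear error bounds via a change of function},
J. Optim. Theory Appl., 172 (2017), 9--32.

\bibitem{BaP} J. S. Bae and S. Park,
\emph{Remarks on the Caristi--Kirk fixed point theorem},
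Bull. Korean Math. Soc., 19 (1983), 57--60.

\bibitem{BM} T. Q. Bao and B. S. Mordukhovich,
\emph{Relative Pareto minimizers for multiobjective problems: existence and
optimality conditions}, Math. Program., 122 (2010), 301--347.

\bibitem{BP} J. M. Borwein and D. Preiss,
\emph{A smooth variational principle with applications to subdifferentiability and
to differentiability of convex functions},
Trans. Amer. Math. Soc., 303 (1987), 517--527.

\bibitem{BB} H. Brezis and F. E. Browder,
\emph{A general principle on ordered sets in nonlinear functional analysis},
Advances Math., 21 (1976), 355--364.

\bibitem{E} I. Ekeland,
\emph{On the variational principle}, J. Math. Anal. Appl., 47 (1974), 324--353.

\bibitem{GTZ} A. G\"opfert, C. Tammer and C. Z\u alinescu,
\emph{On the vectorial Ekeland's variational principle and minimal points in product
spaces}, Nonlinear Analysis, 39 (2000), 909--922.

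\bibitem{HZ} A. H. Hamel and C. Z\u alinescu,
\emph{Minimal element theorems revisited}, arXiv:1805.12193.

\bibitem{IKZ} M. Ivanov, D. Kamburova and N. Zlateva,
\emph{On Long Orbit Empty Value (LOEV) principle}, arXiv:2407.07189.

\bibitem{LS} Y. Li and S. Shi,
\emph{A generalization of Ekeland's $\eps$-variational principle and its
Borwein--Preiss smooth variant}, J. Math. Anal. Appl., 246 (2000), 308--319.

\bibitem{P} R. R. Phelps,
\emph{Support cones in Banach spaces and their applications},
Advances Math., 13 (1974), 1--19.

\bibitem{Q} J.-H. Qiu,
\emph{A pre-order principle and set-valued Ekeland variational principle},
arXiv:1311.4951.

\bibitem{TZ} C. Tammer and C. Z\u alinescu,
\emph{Vector variational principles for set-valued functions},
Optimization, 60 (2011), 839--857.

\bibitem{T2} M. Turinici,
\emph{Almost metric versions of Zhong's variational principle}, arXiv:1005.1403.

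\bibitem{T} M. Turinici,
\emph{Nonlinear versions of a vector maximal principle}, arXiv:1005.2040.

\bibitem{Z} C.-K. Zhong,
\emph{A generalization of Ekeland's variational principle and application to the
study of the relation between the weak P.S. condition and coercivity},
Nonlinear Analysis, 29 (1997), 1421--1431.

\end{thebibliography}

\end{document}
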